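# Stochastic Gradient Methods with General Noise Escape All Saddles of Tame Functions in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that stochastic gradient descent (SGD), the stochastic heavy-ball method (SHB) and the stochastic Nesterov method (SNAG) escape every saddle, however degenerate, in a time polynomial in the inverse step size. The objective may be any real-analytic function or any locally Lipschitz subanalytic function. The stochastic gradient need only be unbiased, locally bounded and exciting near critical points, so it may be discrete, anisotropic and dependent on the past. Consequently, with step sizes $n^{-p}$ and $p$ small enough, iterates that remain in a given compact set converge almost surely to a set of local minimizers. We also prove that no exponent is universal: for every $p\le 1/2$, one fixed polynomial in two variables has a saddle that captures SGD under a suitable four-point noise.

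## 1 Introduction

Saddle avoidance theorems aim to show that stochastic gradient methods find local minimizers. Liu and Yuan (2023) proved that SGD, SHB and SNAG almost surely avoid strict saddle manifolds when the noise is locally bounded and uniformly exciting. This gives convergence to local minimizers only if every other critical point has a direction of negative curvature. That condition fails for many polynomials and for deep linear networks.

In this paper we remove the strict saddle condition and keep the general noise model. No curvature, manifold structure, genericity or differentiability is required. For a constant step size $\alpha$, we show that the escape time is at most $\alpha^{-M}$. It follows that a schedule $n^{-p}$ suffices for any given problem, and that schedules $n^{-o(1)}$ suffice for all problems at once. An example shows that neither statement holds with an exponent independent of the problem.

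### 1.1 Related work

Almost sure avoidance of linearly unstable points and sets goes back to Pemantle (1990), Brandière and Duflo (1996) and Benaïm (1999). Mertikopoulos et al. (2020) treated strict saddle manifolds for SGD, and Liu and Yuan (2023) added momentum. Muşat and Boumal (2026) and Qiu et al. (2026) weakened the conditions on step sizes, smoothness and excitation. Bianchi et al. (2024) and Davis et al. (2026) obtained nonsmooth versions for active strict saddles. All these results use negative curvature.

In dimension one, Pemantle (1991) and Karatapanis (2018) showed that flat inflection points can capture the iterates when $p>1/2$. Annealing results (Gelfand and Mitter, 1991) use injected Gaussian noise and logarithmic cooling, and large deviation results (Azizian et al., 2024) concern exponential time scales. Ramaswamy and Solanki (2026) give polynomial escape times from higher-order saddles for SGD with specially designed injected noise. We know of no earlier polynomial bound for arbitrary saddles of analytic functions under general noise.

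Our main tool is Mostowski's Lipschitz stratification. Stratifications have been used to control subgradient sequences by Lai and Song (2025) and Chzhen and Schechtman (2026). Other borrowed ideas are credited where they appear.

## 2 Problem formulation and assumptions

### 2.1 The objective function

We minimize $f:\mathbb R^d\to\mathbb R$. Throughout, *definable* means globally subanalytic.

**Assumption 1 (Tameness).** The function $f$ is locally Lipschitz, and its restriction to each closed ball is definable.

Analytic functions and locally Lipschitz semialgebraic functions qualify, as do their sums and compositions. We write $\partial f$ for the Clarke subdifferential, and call $x$ *critical* if $0\in\partial f(x)$.

### 2.2 The stochastic gradient oracle

The iterate $x_n$ is $\mathcal F_n$-measurable, and the stochastic gradient $g_n$ is $\mathcal F_{n+1}$-measurable.

**Assumption 2 (Unbiasedness and local boundedness).** We have $\mathbb E[g_n\mid\mathcal F_n]\in\partial f(x_n)$. For each compact set, some constant bounds $|g_n|$ whenever $x_n$ lies in that set.

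**Assumption 3 (Excitation).** Each critical point has a neighborhood and a constant $b>0$ such that, whenever $x_n$ lies in this neighborhood,
$$\mathbb E[\langle g_n,e\rangle^+\mid\mathcal F_n]\ge b\quad\text{for all unit vectors }e.$$

**Remark.** If $f$ is $C^1$, then $\nabla f$ is small near critical points, so Assumption 3 follows from the excitation assumption of Liu and Yuan (2023). For uniform sampling from a finite sum of $C^1$ functions, it says exactly that the sample gradients span $\mathbb R^d$ at each critical point. For nonsmooth $f$, excitation of the centered noise alone does not prevent convergence to saddles (Li, 2026; Li and Hu, 2026).

### 2.3 Stochastic gradient methods with momentum

Fix $\beta\in[0,1)$, and let $\mu_0=0$ and $\mu_{n+1}=\beta\mu_n-\alpha_ng_n$. The methods are
$$\text{SHB: }x_{n+1}=x_n+\mu_{n+1},\qquad \text{SNAG: }x_{n+1}=x_n-\alpha_ng_n+\beta\mu_{n+1}.$$
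Both reduce to SGD when $\beta=0$. Following Liu and Yuan (2023), we change variables. Put $z_n=x_n+\frac{\beta}{1-\beta}\mu_n$ for SHB and $z_n=x_n+\frac{\beta^2}{1-\beta}\mu_n$ for SNAG. In both cases,
$$z_{n+1}=z_n-\frac{\alpha_n}{1-\beta}\,g_n.\tag{1}$$

## 3 Stochastic gradient methods escape all saddles

### 3.1 Statement of the main results

**Definition 1.** A *local minimum set* is a nonempty compact connected set on which $f$ is constant, and which has a neighborhood on the rest of which $f$ is strictly larger.

**Theorem 2.** Suppose that Assumptions 1–3 hold. Let $\Lambda$ be a compact connected set of critical points that is not contained in a local minimum set. For example, $\Lambda$ may be any critical point that is not a local minimizer. Then there are a neighborhood $\mathcal U$ of $\Lambda$ and a constant $M$ with the following property. For every sufficiently small constant step size $\alpha$ and every initial point, SHB and SNAG satisfy
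$$\mathbb E\big[\min\{n:x_n\notin\mathcal U\}\big]\le\alpha^{-M}.$$

**Theorem 3.** Suppose that Assumptions 1–3 hold, and let $\mathcal K$ be compact. There is a constant $M$ with the following property. Let $\alpha_n$ be nonincreasing, with
$$\alpha_n\log n\to0,\qquad\sum_n\alpha_n^M=\infty.$$
Then, almost surely on the event $\operatorname{dist}(x_n,\mathcal K)\to0$, the iterates of SHB and SNAG converge to a local minimum set. In particular, all their limit points are local minimizers.

Thus $\alpha_n=an^{-p}$ is allowed for all $a>0$ and $0<p\le1/M$. A nonincreasing schedule with $\alpha_n=n^{-o(1)}$ and $\alpha_n\log n\to0$ works for every objective, every oracle and almost every bounded trajectory. The next theorem shows that $M$ cannot be bounded in terms of $f$ alone.

**Theorem 4.** Let $f(x,y)=\frac12x^2y^2+\frac14y^4-x^{10}$ and $0<p\le\frac12$. There are $\sigma>0$ and $n_0$ such that SGD, started at the origin with $\alpha_n=(n+n_0)^{-p}$ and additive noise uniform on $\{(\pm\sigma,\pm1)\}$, converges to the origin with probability at least $1/2$. The origin is not a local minimizer.

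### 3.2 Outline of the proof

Put $t=\alpha\log(1/\alpha)$.

1. Sections 3.3 and 3.4 construct $C^{1,1}$ test functions. The main one approximates the squared distance to a given point and is almost conserved by the gradient flow, with errors that are summable over dyadic scales.
2. Section 3.5 shows that, over polynomial times, $f(z_n)$ is very unlikely to rise by more than $O(t)$. Hence it suffices to reach a level slightly below the saddle.
3. Section 3.6 shows that the iterates travel between any two points of a component of $\{|f|\le Kt\}$ with polynomial probability. Such a trip crosses about $\log(1/\alpha)$ scales, and each scale could cost a power of $\alpha$. The summability in step 1 keeps the total cost polynomial.

### 3.3 Preliminary results on stratifications

We use standard facts about definable families (van den Dries, 1998): definable choice, uniform finiteness of components, connection of points by definable arcs, and Hardt's triviality theorem. Constants $c,C>0$ may change from line to line and are uniform in the parameters of each family. An estimate involving $h$ at a point $x$ is asserted for all $h\in\partial f(x)$.

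Fix $\Lambda$ as in Theorem 2 and a closed ball $Q$ containing it in its interior. By Bolte et al. (2007), $f$ has finitely many critical values on $Q$, so we may assume that $f=0$ on $\Lambda$. The same paper gives a finite definable partition of $Q$ into manifolds on which $f$ is $C^1$ and $\langle h,w\rangle=df(w)$ for tangent vectors $w$. All stratifications of $Q$ below refine this partition. Those of $Q\times I$ refine its product with the interval $I$.

A *stratification* of a compact set $X\subset\mathbb R^n$ is a chain of closed definable sets $\emptyset=X^{-1}\subset X^0\subset\dots\subset X^n=X$, where $X^k\setminus X^{k-1}$ is empty or a $k$-dimensional $C^1$ manifold. The components of these manifolds are the *strata*. Let $T_x$ be the tangent space at $x$ and $P_x$ the orthogonal projection onto it. A vector field $v$ is *tangent* if $v(x)\in T_x$ at each point of $X$ where it is defined.

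**Proposition 5** (Mostowski, 1985; Parusiński, 1988, 1994; Nguyen and Valette, 2016). Consider a definable family of nonempty compact sets $X\subset\mathbb R^n$, together with finitely many definable families of subsets. There is a definable family of stratifications, with $X^0\neq\emptyset$, in which each given subset is a union of strata and the following holds. If $X^{k-1}\subset W\subset X^k$, every $L$-Lipschitz tangent field on $W$ extends to a $CL$-Lipschitz tangent field on $\mathbb R^n$.

For uniformity in families, see also Halupczok and Yin (2018, Theorem 1.3.5).

Taking $W=X^{k-1}\cup\{x\}$ shows that each $w\in T_x$, for $x\in X^k\setminus X^{k-1}$, is the value of a tangent field $v$ with
$$\operatorname{Lip}v\le C|w|/\operatorname{dist}(x,X^{k-1}).\tag{2}$$
Hence
$$\|P_x-P_y\|\le C|x-y|/\operatorname{dist}(x,X^{k-1})\qquad(x,y\in X^k\setminus X^{k-1}).\tag{3}$$

**Discs.** Let $x\in X^k\setminus X^{k-1}$, and let $B$ be a closed ball about $x$ of radius $R\le c\operatorname{dist}(x,X^{k-1})$. By (3) and continuation of local graphs, every point of $X^k\cap B$ lies on a *disc* $D\subset X^k\setminus X^{k-1}$. By this we mean the graph, over the ball of radius $10R$ in $x+T_x$, of a map whose derivative is bounded by $1/100$ and is $1/(100R)$-Lipschitz. Distinct discs are disjoint. By uniform finiteness, at most $C$ of them meet $B$.

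**Exhaustion with parameter $r>0$.** Take a Whitney cover of $X^k\setminus X^{k-1}$ by such balls, with $R=c\min\{r,\operatorname{dist}(x,X^{k-1})\}$. Split it into at most $C$ subfamilies, in each of which the balls $5B$ are disjoint. Take $k=0,1,\dots$ in order, one subfamily at a time, and one disc per ball at a time. This exhausts $X$ by closed sets $\emptyset=Y_0\subset Y_1\subset\cdots$ in at most $C$ steps. Each step adds pieces $D\cap B$ to a set $Y$ with $X^{k-1}\subset Y\subset X^k$.

The next estimate goes back to Parusiński (1994). We include a proof of the form we need.

**Lemma 6.** Given a definable family of uniformly Lipschitz functions $F:X\to\mathbb R$, the stratifications can be chosen so that $F$ is $C^1$ on strata and $|dF(v)|\le C\operatorname{Lip}(v)|F|$ for all Lipschitz tangent fields $v$.

*Proof.* Apply Proposition 5 to $\hat X=\operatorname{graph}F\cup(X\times\{0\})$ and its two pieces. Then apply it to $X$ and the projections of the strata of $\hat X$. The tangent spaces of $\hat X$ have bounded slope, and a $1$-Lipschitz tangent field $v$ on $X$ lifts uniquely to a tangent field $V$ on $\hat X$.

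We show by induction that $V$ is $C$-Lipschitz on $\hat X^k$. It vanishes on $\hat X^0$. Subtract from $V$ a tangent extension of $V|_{\hat X^{k-1}}$. The difference $W$ vanishes on $\hat X^{k-1}$ and has a $C$-Lipschitz horizontal part, so $|W(p)|\le C\operatorname{dist}(p,\hat X^{k-1})$. For $p,q\in\hat X^k\setminus\hat X^{k-1}$, (3) gives $|P_qW(p)-W(p)|\le C|p-q|$. The vector $W(q)-P_qW(p)\in T_q$ therefore has horizontal part, and hence norm, at most $C|p-q|$. This completes the induction.

The lemma follows by comparing the vertical parts of $V$ at $(x,F(x))$ and $(x,0)$. ∎

Let $\mathcal S_a$ be the resulting stratification of $Q$ for $F=f-a$. Fields tangent to it satisfy
$$|\langle h,v(x)\rangle|\le C\operatorname{Lip}(v)\,|f(x)-a|.\tag{4}$$

For a nonempty finite set $\mathcal R\subset(0,\infty)$, put
$$e(r)=\max_{\rho\in\mathcal R}\min\{r/\rho,\rho/r\}.$$

**Lemma 7.** For a definable family of functions $\varphi:(0,\infty)\to\mathbb R$, there are $C,\gamma>0$ such that each member has a set $\mathcal R$ of at most $C$ radii with the following property. If $e(r)\le\frac12$, then $\varphi$ is $C^1$ near $r$ and $|r\varphi'(r)|\le C|\varphi(r)|$. If also $|\varphi(r)|\le1$, then $|r\varphi'(r)|\le Ce(r)^\gamma$.

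*Proof.* The preparation theorem of Lion and Rolin (1997) cuts $(0,\infty)$ into boundedly many intervals on which
$$\varphi=m_0\,\omega(m_1,\dots,m_k),\qquad m_i=b_i|r-\theta|^{q_i},\qquad |m_i|\le1\ \ (i\ge1).$$
Here $\omega$ is positive and analytic near $[-1,1]^k$, and only finitely many $\omega$ and $q_i$ occur. We may assume that $|\varphi|\le1$ or $|\varphi|>1$ throughout each interval. Let $\mathcal R$ consist of $1$, the endpoints and the nonzero numbers $|\theta|$.

We have $rm_i'=q_im_i\,r/(r-\theta)$, which gives the first bound. If $r\le|\theta|/2$, then $|r/(r-\theta)|\le2e(r)$. If $r\ge2|\theta|$, a bounded monomial with $q_i\ne0$ is at most $Ce(r)^{|q_i|}$. To see this, compare its value with that at the right endpoint when $q_i>0$, and with that at the larger of the left endpoint and $2|\theta|$ when $q_i<0$. When $|\varphi|\le1$, all the monomials are bounded, and the second bound follows. ∎

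### 3.4 Lyapunov analysis around degenerate saddles

We first replace Lipschitz fields by gradients.

**Lemma 8.** Let $v$ be an $L$-Lipschitz field on $\mathbb R^d$, and let $x_0\in Q$, $\sigma>0$ and $a\in\mathbb R$. There is $u\in C^{1,1}(\mathbb R^d)$ with $\operatorname{Lip}\nabla u\le CL$, $|\nabla u-v(x_0)|\le CL\sigma$, and
$$|\langle h,\nabla u-v\rangle|\le CL|f-a|\quad\text{on }Q\cap B(x_0,\sigma).$$

*Proof.* Take $L=1$. Compose $v$ with the projection onto the closed ball, so that $|v-v(x_0)|\le\sigma$ everywhere. By (4), it suffices to make $w=\nabla u-v$ tangent to $\mathcal S_a$. Start with $u=\langle v(x_0),\cdot\rangle$ and follow the exhaustion with parameter $\sigma$.

Suppose that $w$ is tangent on $Y$, with $\operatorname{Lip}w\le C$ and $|w|\le C\sigma$. The normal part $\nu(x)=P_x^\perp w(x)$ vanishes on $Y$. It is $C$-Lipschitz on $X^k$, as one sees by subtracting a tangent extension of $w|_{X^{k-1}}$ and using (3). Thus $|\nu|\le CR$ on the next disc $D$.

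Let $\chi$ be a cutoff equal to $1$ on $B$ and supported in $2B$. Prescribe value $0$ and gradient $-\chi\nu$ on $D$. Prescribe value and gradient $0$ on $Y$ and outside $2B$. The prescribed gradient is $C$-Lipschitz, and
$$|\langle\chi\nu(x),y-x\rangle|\le C|x-y|^2\qquad(x\in D).$$
For $y\in D$, this holds because $|P_x^\perp(y-x)|\le C|x-y|^2/R$. For the other prescribed points $y$, it holds because $|\chi\nu(x)|\le C|x-y|$.

Whitney's extension theorem gives a function with these data and a $C$-Lipschitz gradient. It is supported in $2B$, so its gradient is at most $C\sigma$. Adding these disjointly supported functions to $u$ completes the step. ∎

**Lemma 9.** Let $R_f=1+\max_Q|f|$. There is a finite set $\mathcal L\subset[-R_f,R_f]$ with the following property. If $|a|\le R_f$ and $D_a=\operatorname{dist}(a,\mathcal L)>0$, there is $u$ with $|\nabla u|+\operatorname{Lip}\nabla u\le C$ and
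$$\langle h,\nabla u\rangle\ge D_a\quad\text{on }Q\cap\{|f-a|\le D_a/C\}.$$

*Proof.* Fix $x_0\in Q$. For $0<\sigma\le1$, apply Lemma 6 to $F(x,y)=f(x)-\sigma y$ on $Q\times[-R_f/\sigma,R_f/\sigma]$, making the segment above $x_0$ a union of strata. The values of $\sigma y$ on $X^0$ form a definable family of finite sets. It converges to a finite set $\mathcal L$ as $\sigma\to0$.

For small $\sigma$, the point $(x_0,a/\sigma)$ is at distance at least $D_a/(2\sigma)$ from $X^0$. By (2), some $C$-Lipschitz tangent field takes the value $(0,2D_a/\sigma)$ there. Let $v(x)$ be its horizontal part at $(x,a/\sigma)$. Then $v(x_0)=0$, and Lemma 6 gives
$$\langle h,v\rangle\ge2D_a-C\sigma-C|f-a|.$$
Take $\sigma$ small and apply Lemma 8 on a ball containing $Q$. ∎

The following proposition is the main geometric result.

**Proposition 10 (Almost conserved radius).** There are $C,\gamma>0$ with the following property. For each $z_*\in Q$ and $T>0$, there is a set $\mathcal R$ of at most $C$ radii such that, whenever $e(r)\le1/C$, some function $U$ with $U(z_*)=0$ and $\operatorname{Lip}\nabla U\le C$ satisfies on $Q\cap B(z_*,4r)$:

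1. $\nabla U$ is tangent to $\mathcal S_0$;
2. $|\nabla U(x)-(x-z_*)|\le Ce(r)^\gamma r$;
3. $|\langle h,\nabla U(x)\rangle|\le Ce(r)^\gamma T$ if $|f(x)|\le T$.

*Proof.* Tangency refers to $\mathcal S_0$. Step 1 adapts the use of Helly's theorem in finiteness principles (Fefferman and Shvartsman, 2018). Step 2 adapts the extremal curve argument of Kurdyka (1998).

**Step 1: rigid fields.** Call a tangent field $w$ on a finite set $F\subset Q$ *$(L,\varepsilon)$-rigid* if:

- $|df(w(x))|\le\varepsilon T$ whenever $|f(x)|\le T$;
- for each $F'\subset F$ there is $\lambda\in[-L,L]$ with $|w(x)-w(y)-\lambda(x-y)|\le\varepsilon\operatorname{diam}F'$ for all $x,y\in F'$.

Let $A_x(N,L,\varepsilon)\subset T_x$ be the set of vectors that extend to such a field on every $F\ni x$ with at most $N$ points. These sets are closed, convex and symmetric. Adding vectors adds the parameters $L$ and $\varepsilon$. By (4), the values of an $\varepsilon$-Lipschitz tangent field lie in $A_x(N,0,C\varepsilon)$ for all $N$.

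We need the following extension property.

**(H)** If $a\in A_x((4d+5)N,L,\varepsilon)$ and $\sigma>0$, there is $\lambda\in[-L,L]$ such that $a+\lambda(y-x)$ is within $2\varepsilon\sigma$ of $A_y(N,L,\varepsilon)$ for all $y\in Q\cap B(x,\sigma)$.

For each $y$, the suitable $\lambda$ form a compact interval. It is therefore enough to treat two points $y_1,y_2$. Given sets $F_i\ni y_i$ of at most $N$ points, consider the triples $(\lambda,a_1,a_2)$ such that $|\lambda|\le L$, $|a_i-a-\lambda(y_i-x)|\le2\varepsilon\sigma$, and $a_i$ extends rigidly to $F_i$. They form a compact convex subset of $\mathbb R^{2d+1}$. Any $2d+2$ of these subsets meet, because $a$ extends rigidly to all the points involved. Helly's theorem gives (H).

**Step 2: the radial field.** Fix $N$ and $R_0$. We claim that, for suitable $L$ and $\mathcal R$, every set of at most $N$ points carries an $(L,\varepsilon)$-rigid field with
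$$|w(x)-(x-z_*)|\le\varepsilon r\quad\text{at its points in }B(z_*,R_0r),$$
where $\varepsilon=Ce(r)^\gamma$, provided that $e(r)\le\frac12$.

Regard $L$, like $z_*$ and $T$, as a parameter. For each $N$-tuple, the least possible $\varepsilon$ is a definable function, and it is at most $R_0$ because $w=0$ is allowed. Choose definably a tuple $(x_i(r))$ for which this function is at least half of its supremum. Apply Lemma 7 to the following functions of $r$, coordinate by coordinate:

- $x_i$, $x_i-x_k$, and the label of the stratum containing $x_i$;
- $f(x_i)/T$ and $(x_i-z_*)/(R_0r)$;
- the diameter $\Delta$ of each subtuple, and $(x_i-x_k)/\Delta$ within that subtuple, with $0/0=0$.

The vectors $w(x_i)=rx_i'(r)$ then satisfy the requirements, with $\lambda=r\Delta'/\Delta$, $|\lambda|\le C$ and $\varepsilon=Ce(r)^\gamma$. The constant $C$ does not depend on $L$, so we may take $L=C$. The chosen tuple is within a factor of two of the worst one, which proves the claim.

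Applying the claim with $N=(d+1)N_0$, and then Helly's theorem in $\mathbb R^d$, gives
$$\operatorname{dist}\big(x-z_*,A_x(N_0,C,\varepsilon_0)\big)\le\varepsilon_0r\quad\text{on }Q\cap B(z_*,R_0r),\qquad\varepsilon_0=Ce(r)^\gamma.$$

**Step 3: the induction.** Follow the exhaustion with parameter $r$ until it reaches $X^{d-1}$. Write $d_Y(x)=\min\{r,\operatorname{dist}(x,Y)\}$. Starting from $U_0=|x-z_*|^2/2$, we construct functions $U_i$ with $\operatorname{Lip}\nabla U_i\le C$ and
$$|\nabla U_i(x)-(x-z_*)|\le\varepsilon_ir,\qquad\operatorname{dist}\big(\nabla U_i(x),A_x(N_i,C,\varepsilon_i)\big)\le\varepsilon_i\,d_{Y_i}(x)\tag{5}$$
on $Q\cap B(z_*,(R_0-i)r)$. Here $\varepsilon_{i+1}=C\sqrt{\varepsilon_i}$ and $N_{i+1}=N_i/(4d+5)^2$.

The number of steps is bounded, so $N_0$ and $R_0$ can be fixed in advance. All the $\varepsilon_i$ are small when $e(r)$ is small. At the end, (2) absorbs the remaining error in (5), and $\nabla U_i(x)\in A_x(1,C,C\varepsilon_i)$. This proves the proposition with a smaller $\gamma$.

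It remains to carry out one step. Drop the index $i$, and put $\eta=\sqrt\varepsilon$, $N'=N/(4d+5)$ and $N''=N'/(4d+5)$. We modify $U$ for each piece $D\cap B$ such that $5B\subset B(z_*,(R_0-i)r)$. Let $\rho(x)=\operatorname{dist}(x,D)$, and note that $d_Y\le CR$ on $5B$.

**Step 4: local models.** For $z\in D\cap5B$, put $w(z)=P_z\nabla U(z)$. By (5) and (2),
$$|w(z)-\nabla U(z)|\le\varepsilon d_Y(z),\qquad w(z)\in A_z(N,C,C\varepsilon).$$
The field $w$ is $C$-Lipschitz. Indeed,
$$w(z')-w(z)=P_{z'}\big(\nabla U(z')-\nabla U(z)\big)+P_{z'}P_z^\perp\nabla U(z)-P_{z'}^\perp w(z).$$
The second term is controlled by (3), and the third by rigidity on $\{z,z'\}$.

For each dyadic $\sigma$, choose a maximal $\sigma$-separated subset of $\{z\in D\cap4B:\eta d_Y(z)\ge\sigma\}$. List all these points as $z_l$, with their scales $\sigma_l$.

At a given scale $\sigma$, call a vector *$N'$-good at $x$* if it is within $C\eta\sigma$ of $A_x(N',C,C\eta)$. Define $N''$-good vectors likewise. Bounded linear combinations of good vectors are good. By (2), if $z\in D$, $\sigma\le C\eta d_Y(z)$ and $x\in Q\cap B(z,C\sigma)$, then
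$$\text{vectors in }T_z\text{ of norm at most }C\sigma\text{ are good at }x.\tag{6}$$

Apply (H) to $w(z_l)$ on $B(z_l,20\sigma_l)$, obtaining $\lambda_l$. Let $\pi_l$ be the projection onto $D$ parallel to $T_{z_l}^\perp$. On this ball define
$$q_l(x)=\langle w(z_l),x-z_l\rangle+\tfrac{\lambda_l}2|x-z_l|^2,\qquad V_l=q_l+(U-q_l)\circ\pi_l.$$
Then $V_l=U$ on $D$, and
$$\nabla V_l=\nabla q_l+(D\pi_l)^{\top}\big((w-\nabla q_l)\circ\pi_l\big).$$
The last term lies in $T_{z_l}$, has norm at most $C\sigma_l$, and is $C$-Lipschitz. Hence $\nabla V_l$ is $C$-Lipschitz, is within $C\sigma_l$ of $w(z_l)$, and is $N'$-good at scale $\sigma_l$ at every point of $Q$ in the ball.

**Step 5: gluing.** Choose smooth cutoffs $\chi_1$, equal to $1$ on $[1,2]$ and supported in $[\frac12,4]$, and $\chi_2$, equal to $1$ on $[0,3]$ and zero beyond $4$. Let $\omega$ be smooth on $[0,\infty)$, with $\omega(s)=1/s$ for $s\ge1$. Set
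$$\varphi_l(x)=\chi_1\Big(\frac{\rho(x)}{\sigma_l}\Big)\chi_2\Big(\frac{|P_{z_l}(x-z_l)|}{\sigma_l}\Big),\qquad\theta_l=\varphi_l\,\omega\Big(\sum_k\varphi_k\Big).$$
The supports lie in $B(z_l,10\sigma_l)$ and have bounded overlap. We have $|\nabla\theta_l|\le C/\sigma_l$ and $\operatorname{Lip}\nabla\theta_l\le C/\sigma_l^2$. On $3B$, $\sum\theta_l=1$ wherever $0<\rho\le\eta d_Y/2$. Define on $3B$
$$U'=U+\sum_l\theta_l(V_l-U).$$

Fix $x\notin D$ in the support of some $\theta_k$. Let $z$ be its nearest point on $D$, and put $\sigma=\rho(x)$. Set $V=V_k$ if $\sigma<\eta d_Y(x)/2$, and $V=U$ otherwise. Near $x$,
$$U'=V+\sum_l\theta_lW_l,\qquad W_l=V_l-V.\tag{7}$$
Each relevant $W=W_l$ vanishes at $z$ and satisfies $|\nabla W|\le C\sigma$ on the segment $[z,x]$. If $x\in Q$, both $\nabla V$ and $\nabla W$ are $N'$-good at scale $\sigma$ along this segment. When $V=U$, these facts use $\varepsilon d_Y\le C\eta\sigma$.

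We claim that $W(x)\nabla\theta_l(x)$ is $N''$-good at $x\in Q$. By the mean value theorem, $W(x)=\langle\nabla W(x_\tau),x-z\rangle$ for some $x_\tau=z+\tau(x-z)$ with $0<\tau<1$. By (H), there is a field $H(y)=a+\lambda(y-x_\tau)$, with $|\lambda|\le C$ and $|a-\nabla W(x_\tau)|\le C\eta\sigma$, that is $N''$-good at both $z$ and $x$.

In particular, $H(z)$ has norm at most $C\sigma$ and is within $C\eta\sigma$ of $T_z$. By (6), it is also good at $x$. Hence $\lambda(x-z)=H(x)-H(z)$ is good at $x$. Since $x-z\perp T_z$,
$$W(x)=\lambda\tau\sigma^2+O(\eta\sigma^2).$$
So $W(x)(x-z)/\sigma^2$ is good at $x$. Finally, $\sigma\nabla\theta_l(x)$ is a bounded combination of $(x-z)/\sigma$ and of unit vectors tangent to $D$ at nearby points. The claim follows from (6).

By (7), $\nabla U'(x)$ is within $C\eta\min\{\rho(x),d_Y(x)\}$ of $A_x(N'',C,C\eta)$. Away from $D$ and the supports, the same bound follows from (5), since $\rho\ge\eta d_Y/2$ there.

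Formula (7) also shows that $\nabla U'$ is locally $C$-Lipschitz off $D$, and that $|\nabla U'(x)-w(z)|\le C\rho(x)$. The latter bound holds away from the supports too. Since $w$ is Lipschitz, $\nabla U'$ is $C$-Lipschitz on $3B$ and equals $w$ on $D$. Moreover,
$$|U'-U|\le C\eta^2d_Y^2,\qquad|\nabla U'-\nabla U|\le C\eta d_Y.$$

Replace $U$ by $U+\chi(U'-U)$, where $\chi$ is a smooth cutoff equal to $1$ on $2B$ and supported in $3B$. Outside $2B$ we have $\operatorname{dist}(x,B)\ge c\,d_Y(x)$, so errors of size $C\eta d_Y$ are allowed there. Doing this in all the disjoint balls gives (5) at the next index. ∎

### 3.5 Approximate monotonicity of the objective

Let $Z$ be the component of $\{f\le0\}\cap Q$ containing $\Lambda$. There are finitely many components, and $Z$ is not a local minimum set. So $Z$ contains a point $y^\circ$ with $f(y^\circ)<0$ or $y^\circ\in\partial Q$.

Choose an open neighborhood $\mathcal U$ of $\Lambda$ on which Assumption 3 holds with a single $b$. We require its closure to lie in the interior of $Q$ and to avoid $y^\circ$, the other components, and $f^{-1}(\mathcal L\setminus\{0\})$.

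Fix a constant $G\ge1$ that bounds $\partial f$ on $Q$. A *run* is an adapted process $(x_n,z_n,a_n)$ with a stopping time $\zeta$ such that, for $n<\zeta$,
$$x_n\in\mathcal U,\qquad|x_n-z_n|\le G\alpha,\qquad z_{n+1}=z_n-a_ng_n,\qquad\alpha\le a_n\le G\alpha,\qquad|g_n|\le G,$$
$$h_n:=\mathbb E[g_n\mid\mathcal F_n]\in\partial f(x_n),\qquad\mathbb E[\langle g_n,e\rangle^+\mid\mathcal F_n]\ge1/G\quad(|e|=1).$$
The run *ends* at time $\zeta$ and is constant afterwards. Restarting at a stopping time and conditioning on the past gives another run. If $\nabla u$ is $L$-Lipschitz, then for $n<\zeta$,
$$u(z_{n+1})-u(z_n)=-a_n\langle\nabla u(x_n),g_n\rangle+O(L\alpha^2).\tag{8}$$

Our goal is to find $M$ such that, for all small $\alpha$,
$$\mathbb E\zeta\le\alpha^{-M}\quad\text{for every run}.\tag{9}$$

To handle the many length scales, we use nonstandard analysis (Goldblatt, 1998), as Halupczok and Yin (2018) do for stratifications. By transfer, it suffices to prove (9) for each positive infinitesimal $\alpha$, with a standard $M$. Fix such an $\alpha$, and put $t=\alpha\log(1/\alpha)$.

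We write $A\lesssim B$ if $A\le CB$ for a standard $C$. We write $A\ll B$, or $A=o(B)$, if $A/B$ is infinitesimal. The standard part is denoted by $\operatorname{st}$. Runs and fields are internal. A definable set is now a member of a standard definable family with hyperreal parameters, so the preceding results apply with standard constants. *Overspill* means that an internal property of $K$ that holds for all positive infinite $K$ holds for some standard $K$.

**Proposition 11.** For each standard $M$ there is a standard $K$ such that every run satisfies
$$\mathbb P\big(f(z_n)-f(z_m)>Kt\text{ for some }m<n\le\alpha^{-M}\big)\le\alpha^M.$$

*Proof.* **Step 1: a test inequality.** Consider tuples $(x,w,a,b_1,\dots,b_5)$ whose coordinates are multiples of $\alpha^2$ bounded by $1/\alpha$. For each tuple select one function $u$, if any exists, such that $\operatorname{Lip}\nabla u\le b_1$, $|\nabla u-w|\le b_2$, and
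$$\langle h,\nabla u\rangle\ge b_3\quad\text{on }Q\cap B(x,b_4)\cap\{|f-a|\le b_5\}.$$
There are polynomially many selected functions. By Azuma's inequality, with probability at least $1-\alpha^M$, all of them satisfy
$$\Big|\sum_{k=m}^{n-1}a_k\langle\nabla u(x_k),g_k-h_k\rangle\Big|\le C\|\nabla u\|_\infty\sqrt{\alpha t(n-m)}\tag{10}$$
for all $m<n\le\min\{\zeta,\alpha^{-M}\}$. Fix a trajectory with this property, and consider only times in this range. By overspill, it suffices to exclude a rise of $f(z_n)$ by an amount $s\gg t$. Suppose there is one.

For a time $m$ and a scale $\ell$ with $s\lesssim\ell\lesssim1$, put
$$p(y)=\Big(\frac{y-z_m}\ell,\frac{f(y)-f(z_m)}s\Big),\qquad N_\delta=\{y\in Q:|p(y)|\le\delta\}.$$
Let $\delta>0$, $L$ and $\kappa$ be standard. Suppose that $v$ is $L$-Lipschitz, $|v(z_m)|\le L\ell$, and $\langle h,v\rangle\ge\kappa s$ on $N_{3\delta}$. If $z_m,\dots,z_n\in N_{2\delta}$, we claim that
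$$\langle v(z_m),\Delta\rangle\le-\kappa\tau+CL\delta(\tau+\ell|\Delta|)+o(\tau+\ell^2),\tag{11}$$
where $\Delta=z_n-z_m$ and $\tau=s\sum_{k=m}^{n-1}a_k$.

Lemma 8 gives $u$ with $\operatorname{Lip}\nabla u\le CL$, $|\nabla u-v(z_m)|\le CL\delta\ell$, and $\langle h,\nabla u\rangle\ge(\kappa-CL\delta)s$ on $N_{3\delta}$. After rounding the data, a selected function has the same properties on $N_{5\delta/2}$, with a larger $C$. Sum (8) for this function. The Taylor errors total $O(\tau\alpha/s)$, and (10) is $O(\ell\sqrt{\tau t/s})$. This proves (11).

**Step 2: climbs and frames.** A *climb* is a time interval $[m,n]$ on which $f(z_k)\ge f(z_m)-o(s)$ and for which $f(z_n)-f(z_m)\gtrsim s$.

A *$j$-frame* for a climb consists of a scale $\ell$ as above and fields $v_0,\dots,v_j$ with finite Lipschitz constants, such that:

- $|v_i(z_m)|\lesssim\ell$ for all $i$;
- the vectors $\operatorname{st}(v_i(z_m)/\ell)$, $1\le i\le j$, are linearly independent;
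- for some standard $\eta\in(0,1)$, we have $\langle h,v_0\rangle\ge s/2$ and $|\langle h,v_i\rangle|\lesssim s$ for $i\ge1$ on $N_\eta$.

Some climb has a $0$-frame. Indeed, the rise crosses a level $a$ whose distances from $\mathcal L$ and from the final level are $\gtrsim s$. Each increment of $f(z_n)$ is $o(s)$, so the last time before the end of the rise with $f\le a$ starts a climb. Take $\ell=1$ and $v_0=(s/D_a)\nabla u$, with $u$ from Lemma 9.

We now turn a $j$-frame into a $(j+1)$-frame, possibly for another climb. Since no $(d+1)$-frame exists, this will give a contradiction.

**Step 3: a tangent direction.** Shrink $\eta$ so that the independence condition holds throughout $N_\eta$. Apply Lemma 6 to
$$F(y,\nu)=f(y)-f(z_m)-(s/\ell)\nu\quad\text{on }Q\times[-\ell,\ell].$$
Let $\bar X^k$ be the set of standard parts of the finite points of $(X^k-(z_m,0))/\ell$. Let $\Pi$ be the set of points $\operatorname{st}p(z_{m'})$ of norm less than $\eta$, where $m'$ starts a climb. Take the least $k$ with $\Pi\subset\bar X^k$, and choose a point of $\Pi\setminus\bar X^{k-1}$. Rename the corresponding time $m$, translate the coordinates, and shrink $\eta$. We still have a $j$-frame, and now $0\notin\bar X^{k-1}$.

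For small standard $\delta$, follow the climb to its first exit time $n'$ from $N_\delta$. Choose $n\in(m,n']$ as follows.

- If $f=f(z_m)+o(s)$ throughout $[m,n']$, take $n=n'$.
- Otherwise, take the last time before the maximum of $f$ on $[m,n']$ at which $f$ has risen at most half way to that maximum.

In both cases $n$ starts a climb. The point $p_\delta=\operatorname{st}p(z_n)$ lies in $\bar X^k$, has norm in $(0,\delta]$, and has a nonnegative last coordinate. In particular $k\ge1$, since $\bar X^0$ is finite.

Near $0$, the set $\bar X^k$ is a finite union of standard parts of rescaled discs. These are $C^{1,1}$ graphs, and their tangent spaces are the standard parts of those of the discs. Along a sequence $\delta\to0$, the points $p_\delta$ lie on one graph and $p_\delta/|p_\delta|$ converges to a tangent vector $(\xi,\kappa)$ with $\kappa\ge0$.

By (2), some tangent field with finite Lipschitz constant equals $\ell(\xi,\kappa)+o(\ell)$ at $(z_m,0)$. Let $v(y)$ be its horizontal part at $(y,0)$. By Lemma 6,
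$$v(z_m)=\ell\xi+o(\ell),\qquad\langle h,v\rangle=(\kappa+O(\delta))s\quad\text{on }N_{3\delta}.$$

**Step 4: a smaller scale.** Suppose that $\xi\ne0$. For small $\delta$ in our sequence, $|\Delta|\gtrsim\ell$ and $\langle\xi,\Delta\rangle\ge|\xi||\Delta|/2$. Inequality (11) for $v_0$ gives $\tau\le C\ell|\Delta|$, with $C$ independent of $\delta$. Then (11) for $v$ gives $|\xi|\le C\delta$, which is false for small $\delta$. Hence $(\xi,\kappa)=(0,1)$.

Thus $v(z_m)=o(\ell)$. Subtract from $v$ a combination of $v_1,\dots,v_j$ with infinitesimal coefficients, so that $v(z_m)$ is orthogonal to $v_1(z_m),\dots,v_j(z_m)$. On a small $N_\delta$ we still have $s/2\le\langle h,v\rangle\le2s$. Therefore $\ell'=|v(z_m)|$ satisfies $s\lesssim\ell'\ll\ell$. The fields
$$v,\quad(\ell'/\ell)v_1,\ \dots,\ (\ell'/\ell)v_j,\quad v$$
form a $(j+1)$-frame at scale $\ell'$. ∎

**Lemma 12.** There are standard $K_1,K_2$ with the following properties.

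1. With probability at least $\frac34$, a run ends or reaches $\{|f|\le K_1t\}$ within $\alpha^{-4}$ steps.
2. If $f(z_0)\le-K_2t$, the run ends within $\alpha^{-4}$ steps with probability at least $\frac12$.

*Proof.* Let $K_0$ be given by Proposition 11 for $M=4$. Until the run ends or $|f(z_n)|\le K_1t$, divide time into stages. A stage finishes when $f$ has changed by more than $(K_0+1)t$.

Let $a$ be a multiple of $t$ nearest to the value of $f$ at the start of a stage. The choice of $\mathcal U$ gives $D_a\ge c|a|$. For large $K_1$, Lemma 9 therefore applies throughout the stage, with $D_a\ge t$. By (8), its function $u$ decreases in conditional mean by at least $\alpha t/2$ per step. So a stage has expected length at most $\alpha^{-2}$.

Outside the event in Proposition 11, each completed stage lowers $f$ by at least $t$, and there are fewer than $\alpha^{-1}$ stages. Markov's inequality proves the first assertion. The second follows from Proposition 11 with $K_2=K_1+K_0+1$. ∎

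### 3.6 Polynomial escape and almost sure avoidance

A run *escapes* when it ends or reaches $\{f\le-K_2t\}$. For $x,y\in Q$, write $x\leadsto y$ if there is a standard $M$ with the following property: every run with $|z_0-x|\le t$ escapes or comes within $t$ of $y$ by time $\alpha^{-M}$, with probability at least $\alpha^M$.

This relation is transitive. If it holds on an internal set of pairs, overspill gives one $M$ for all of them. We may therefore also concatenate through a random intermediate point of an internal set.

Short distances are covered directly:
$$|x-y|\lesssim t\quad\Longrightarrow\quad x\leadsto y.\tag{12}$$
Indeed, while $|z_n-y|>t$, excitation gives probability at least $1/(2G^2)$ of reducing this distance by $\alpha/(4G)$. Only $O(\log(1/\alpha))$ such steps are needed.

The next lemma is a discrete form of Hopf's barrier argument.

**Lemma 13.** Let $0\le\varepsilon\le1$ and $Ct\le\rho\le\operatorname{diam}Q$. Let $Y$ be a map into a Euclidean space, defined on the $2G^2\alpha$-neighborhood of a set $\Omega$. Suppose that, on this neighborhood, $DY$ is surjective with singular values in $[\frac1{10},10]$ and is locally $L/\rho$-Lipschitz, and that $|DY\,h|\le\varepsilon t/\rho$ at points of $Q$.

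If $|Y(z_0)|\le\rho$, then with probability at least $c\alpha^{C\varepsilon}$ the run ends, leaves $\Omega$, or reaches $\{|Y|\le\rho/10\}$, within $\alpha^{-3}$ steps and before $|Y|$ reaches $2\rho$. The constants depend only on $L$ and $G$.

*Proof.* Let $\psi=1-|Y|^2/(4\rho^2)$, and stop when any of the listed events occurs. Before stopping, $|\nabla\psi|$ is comparable to $1/\rho$. By (8) and excitation, the increment $\Delta\psi$ satisfies $|\Delta\psi|\le C\alpha/\rho$ and
$$\mathbb E[\Delta\psi\mid\mathcal F_n]\ge-C\big(1+\varepsilon\log\tfrac1\alpha\big)\frac{\alpha^2}{\rho^2},\qquad\mathbb E[(\Delta\psi)^2\mid\mathcal F_n]\ge c\frac{\alpha^2}{\rho^2}.$$
Take $q=C'(1+\varepsilon\log(1/\alpha))$ with $C'$ large. The lower bound on $\rho$ ensures that $q|\Delta\psi|\le1$. Since $\exp s\ge1+s+s^2/4$ for $|s|\le1$, the stopped process
$$\exp(q\psi(z_n))\,(1+\alpha^2/\rho^2)^{-n}$$
is a submartingale. We have $\psi\le1$ everywhere, $\psi\ge\frac34$ initially, and $\psi\le0$ when $|Y|\ge2\rho$. Optional stopping bounds the desired probability below by
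$$\exp(-q/4)-\exp(-q)-\exp(-c/\alpha)\ge\exp(-q).\qquad∎$$

Say that $x\in Q$ has *rank $j$ at scale $\ell$* if there are fields $v_1,\dots,v_j$, tangent to $\mathcal S_0$ and with finite Lipschitz constants, such that the vectors $v_i(x)/\ell$ are orthonormal. It suffices that these vectors be finite with independent standard parts. The property passes to smaller scales by rescaling the fields. Every point has rank $0$ at every scale, including infinite ones.

**Proposition 14.** If $\Gamma\subset Q$ is definable and connected, and $|f|\lesssim t$ on $\Gamma$, then $x\leadsto y$ for all $x,y\in\Gamma$.

*Proof.* We prove the following statement by downward induction on $j\le d$. The case $j=0$ is the proposition.

**($H_j$)** The conclusion holds if some point of $\Gamma$ has rank $j$ at a scale $\ell\gg\operatorname{diam}\Gamma$.

First note that ($H_j$) implies a variant.

**($H_j'$)** The conclusion holds if every point of $\Gamma$ has rank $j$ at a scale $\ell\gtrsim\operatorname{diam}\Gamma$.

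Indeed, join $x$ to $y$ by a definable arc in $\Gamma$. Its coordinates have finitely many intervals of monotonicity, so its length is $\lesssim\ell$. By ($H_j$) and overspill, the relation holds between the endpoints of all subarcs of length at most $\delta\ell$, for some standard $\delta>0$. Transitivity gives $x\leadsto y$.

Now fix $j$, and assume ($H'_{j+1}$) if $j<d$. By (12), we may suppose that $\operatorname{diam}\Gamma\gg t$. Let $e_i$ be the orthonormal values of $v_i/\ell$ at the given point, and let $P$ be the orthogonal projection onto their span $E$. Apply Lemma 8 to each $v_i$, with $a=0$ and $\operatorname{diam}\Gamma\ll\sigma\ll\ell$, obtaining $u_i$. By (4), the map $u=\sum u_ie_i/\ell$ satisfies
$$Du=P+o(1),\qquad\operatorname{Lip}Du\lesssim1/\ell,\qquad|Du\,h|\lesssim|f|/\ell\tag{13}$$
at all points of $Q$ within $O(\operatorname{diam}\Gamma)$ of $\Gamma$. If $j=0$, then $P=0$, and we go directly to Step 3 with an arc in $\Gamma$.

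**Chaining.** We will twice apply Lemma 13 in $O(\log(1/\alpha))$ successive stages. The sets $\Omega$ will lie in $\{|f|<Kt\}$, and the parameters $\varepsilon$ will sum to at most $1$. We stop at the first exit from a set $\Omega$. Lemma 13 then gives a total probability of at least $\alpha^{M_1}$, within $\alpha^{-4}$ steps.

The standard number $M_1$ will not depend on $K$. We may therefore choose $K\ge K_2$ afterwards, by Proposition 11, so that reaching $\{f\ge Kt\}$ has probability at most $\alpha^{M_1+1}$. Reaching $\{f\le-Kt\}$ is an escape. So, with probability at least $\alpha^{M_1}/2$, the run escapes or completes the procedure inside $\{|f|<Kt\}$. In each application put $T=(K+1)t$.

**Step 1: making the displacement transversal.** Take
$$Y=u-u(y),\qquad\Omega=\{z\in Q:|P(z-y)|>\tfrac12|z-y|,\ |Y(z)|<2\rho,\ |f(z)|<Kt\}.$$
On $\Omega$, $|Y(z)|$ is comparable to $|z-y|$. Start with $\rho=2\operatorname{diam}\Gamma$, and divide $\rho$ by ten at each stage until it falls below $Ct$. By (13), we can take $\varepsilon\lesssim K\rho/\ell$. The sum of these numbers is infinitesimal.

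Thus, with polynomial probability, the run escapes or reaches a point $x'$ with
$$|x'-y|\le Ct\qquad\text{or}\qquad|P(x'-y)|\le\tfrac12|x'-y|.$$
The polygonal trajectory, together with $\Gamma$, connects $x'$ to $y$ within $Q\cap\{|f|\le T\}\cap B(y,C\operatorname{diam}\Gamma)$. It remains to prove $x'\leadsto y$ for every such $x'$. The first case is (12). This settles $j=d$, where the second case forces $x'=y$.

**Step 2: finding a transversal arc.** In the second case, choose a linear map $A:E^\perp\to E$ of norm at most $1/\sqrt3$ such that $J=P-AP^\perp$ annihilates $x'-y$. Every $w\in\ker J$ satisfies $|Pw|\le|w|/2$.

Define $V(z):E\to\mathbb R^d$ by $V(z)e_i=v_i(z)/\ell$. Then $JV=I+o(1)$. Move each point $z^0$ of the connecting set for unit time along
$$\dot z=-V(z)\big(JV(z)\big)^{-1}J(z^0-y).$$
The field is tangent, so the motion stays in $Q$. By (4), it keeps $|f|\le2T$. It depends continuously on $z^0$, fixes $x'$ and $y$, and ends in $y+\ker J$.

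Hence $x'$ and $y$ lie in one component of $Q\cap(y+\ker J)\cap\{|f|\le2T\}\cap B(y,C\operatorname{diam}\Gamma)$. Let $\mathcal A$ be a definable arc joining them in this set.

**Step 3: cutting the arc.** Apply Proposition 5 to $Q$, the strata of $\mathcal S_0$ and the arc $\mathcal A$. For each point of the new $X^0$, mark a nearest point of $\mathcal A$. Cut $\mathcal A$ into finitely many subarcs, on each of which one marked point $z_*$ is nearest and $r=|z-z_*|$ is monotone.

We have $r\le2\operatorname{dist}(z,X^0)$, and the unit tangents $w$ of $\mathcal A$ satisfy $|Pw|\le\frac12$. By (2), each point with $r>0$ has rank $j+1$ at scale $r$. Therefore ($H'_{j+1}$) handles subarcs on which $r$ varies by a finite factor. Relation (12) handles those on which $r\lesssim t$.

Choose $K$ and $T$ anew by the chaining rule, for runs starting near $\mathcal A$. Let
$$W=\{z\in Q:|f(z)|\le T,\ |P(z-z_*)|\le\tfrac34|z-z_*|\}.$$
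By Hardt's theorem, the function $|z-z_*|$ on $W$ is a trivial fibration over each interval complementary to some finite set. Add this set and $t$ to the set $\mathcal R$ of Proposition 10.

Fix a large standard $S$, and cut also at the radii $S^{\pm1}\rho$ for $\rho\in\mathcal R$. It remains to treat a subarc on which $r\ge St$ and $e(r)\le1/S$. Let it run from $y_-$ to $y_+$, with radii $r_-$ and $r_+$. Either radius may be the larger one.

**Step 4: crossing many scales.** Put $\Phi(z)=(|z-z_*|,P(z-z_*))$. Choose a geometric sequence $r_k$ from $r_-$ to $r_+$, as short as possible subject to having ratio between $1/1.01$ and $1.01$. Set $\phi_k=(r_k/r_-)\Phi(y_-)$.

At stage $k$, the run starts with $|\Phi-\phi_k|\le r_k/200$. Take $U$ from Proposition 10 at radius $r_k$. Apply Lemma 13 with $\rho=r_k/50$ and
$$Y=\big(\sqrt{2U},\,u-u(z_*)\big)-\phi_{k+1},\qquad\Omega=Q\cap\{|\Phi-\phi_{k+1}|<r_k/20,\ |f|<Kt\}.$$

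On $\Omega$ we have $|P(z-z_*)|\le0.6|z-z_*|$, so the singular values of $D\Phi$ lie in $[\frac12,2]$. For large $S$, the map $Y$ is within $r_k/1000$ of $\Phi-\phi_{k+1}$, and $DY$ is within $1/1000$ of $D\Phi$. The lemma therefore applies, with $L$ independent of $K$. Before $|Y|$ reaches $2\rho$, the run can leave $\Omega$ only through $|f|\ge Kt$. Reaching $|Y|\le\rho/10$ gives the starting condition of the next stage.

By Proposition 10 and (13), the parameters satisfy
$$\sum_k\varepsilon_k\le CK\sum_ke(r_k)^\gamma+o(1)\le CKS^{-\gamma}+o(1)\le1,$$
provided that $S$ is large in terms of $K$. So, with polynomial probability, the run escapes or reaches a point $x''$ whose radius is within $r_+/200$ of $r_+$.

**Step 5: returning to the arc.** The polygonal trajectory and the subarc connect $x''$ to $y_+$ in $W$, over a single interval of triviality. Hence these two points lie in one component of
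$$W'=W\cap\{r_+/2\le|z-z_*|\le2r_+\}.$$
Take $U$ at radius $r_+$. Multiply $\nabla U$ by a cutoff equal to $1$ on $B(z_*,2r_+)$ and supported in $B(z_*,4r_+)$. The resulting field is tangent and has a finite Lipschitz constant. On $W'$ it is close to $z-z_*$, and hence transversal to $E$.

Thus every point of $W'$ has rank $j+1$ at scale $r_+$. By ($H'_{j+1}$), $x''\leadsto y_+$, and so $y_-\leadsto y_+$. Concatenating the finitely many subarcs proves ($H_j$). ∎

**Proof of Theorem 2.** We prove (9). By Lemma 12, with probability at least $\frac34$, a run ends or reaches a point $x$ with $|f(x)|\le K_1t$ within $\alpha^{-4}$ steps. The choice of $\mathcal U$ gives $\operatorname{st}x\in Z$.

The local minimum values of $f|_Q$ form a countable definable set, which is therefore finite. Hence the component of $Q\cap\{f\le K_1t\}$ containing $x$ meets $\{f\le0\}$. The standard part of this component is connected and so lies in $Z$. The component therefore contains $Z$.

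Join $x$ to $y^\circ$ by a definable arc in this component. Stop the arc at its first point with $f=-(K_2+G)t$, if there is one. Any run that comes within $t$ of the endpoint has escaped. By Proposition 14, the run escapes in polynomial time with polynomial probability. By Lemma 12, it then ends within $\alpha^{-4}$ further steps with probability at least $\frac12$.

Thus $\mathbb P(\zeta\le\alpha^{-M'})\ge\alpha^{M'}$ for a standard $M'$ and every run. Restarting gives $\mathbb E\zeta\le\alpha^{-2M'}$, which proves (9).

By (1), SHB and SNAG with constant step size $\alpha$, stopped on leaving $\mathcal U$, are runs for a suitable $G$. The theorem follows. ∎

**Proof of Theorem 3.** We return to real numbers, and may take $\mathcal K$ to be a closed ball. On bounded trajectories, $\mu_n\to0$ and $x_n-z_n\to0$. After localization the noise is bounded. Since $\alpha_n\log n\to0$, the weighted noise sums over windows of bounded total step size tend to zero (Benaïm, 1999, Proposition 4.4).

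The interpolation of $z_n$ is therefore a bounded perturbed solution of $\dot x\in-\partial f(x)$. The function $f$ strictly decreases along solutions started at noncritical points (Davis et al., 2020), and it has finitely many critical values on bounded sets. By Benaïm et al. (2005, Theorem 3.6 and Proposition 3.27), the limit set is a connected set of critical points.

So $x_n$ converges to one of the finitely many components $\Lambda$ of the critical set in $\mathcal K$. Suppose that $\Lambda$ is not contained in a local minimum set. Take $\mathcal U$ as above, take $G$ large in terms of $\beta$ and the oracle bounds on $\mathcal U$, and let $M_\Lambda$ be the exponent in (9). Choose $M\ge M_\Lambda+3$ for all such $\Lambda$.

Let $I_k=\{n:2^{-k}<\alpha_n\le2^{1-k}\}$. Since $\sum\alpha_n^M=\infty$, we have $|I_k|\ge2^{k(M-1)}$ for infinitely many $k$. For such $k$, the second half of $I_k$ defines a run with $\alpha=2^{-k}$. End this run when $x_n\notin\mathcal U$, when $|x_n-z_n|>G\alpha$, or when the block finishes. By (9), the probability that it lasts to the end of the block tends to zero.

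On the event $x_n\to\Lambda$, it does last to the end for all large such $k$. Indeed, the iterates stay in $\mathcal U$, and the momentum from earlier blocks decays geometrically during the first half of $I_k$. By Fatou's lemma, this event has probability zero. ∎

### 3.7 No exponent works for all problems

The example uses the drift of SGD toward flatter parts of a valley, an effect studied by Blanc et al. (2020).

**Proof of Theorem 4.** Choose an integer $q>20/p$, and put $\sigma^2=1/(30q)$. Write $(x,y)$ for the current iterate, $\alpha=\alpha_n$, and
$$V=x^2-\tfrac12y^2,\qquad W_n=\Big(\frac{V^+}{\alpha^{1/4}}\Big)^q+\Big(\frac{y^2}{\alpha^{2/5}}\Big)^q.$$
All estimates below hold for large $n_0$. Since $p\le\frac12$, we have $\alpha_n/\alpha_{n+1}=1+O(\alpha^2)$. Suppose that $W_n\le1$, so that $y^2\le\alpha^{2/5}$ and $x^2\le2\alpha^{1/4}$.

**The first term.** Suppose that $V\ge\alpha^{1/3}$. Then $y^2=o(x^2)$ and $x^{10}=o(\alpha)$. From
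$$\langle\nabla V,\nabla f\rangle=y^2(x^2-y^2)-20x^{10}$$
we obtain
$$\mathbb E[\Delta V\mid\mathcal F_n]\le-\alpha^2/3,\qquad\mathbb E[(\Delta V)^2\mid\mathcal F_n]\le5\sigma^2\alpha^2V,\qquad\Delta V=o(V).$$
Taylor's formula and $V\le\alpha^{1/4}$ give
$$\mathbb E[(V+\Delta V)^q\mid\mathcal F_n]\le V^q\Big(1-\frac{q\alpha^2}{6V}\Big)\le V^q(1-\alpha^{7/4}).$$
So the first term of $W_n$ decreases in conditional mean. If instead $V<\alpha^{1/3}$, its next value is at most $C\alpha^{q/12}$.

**The second term.** Suppose that $y^2\ge\alpha^{9/20}$. Then $\alpha=o(y^4)$, and
$$\mathbb E[(y+\Delta y)^{2q}\mid\mathcal F_n]\le y^{2q}\big(1-2q\alpha y^2+C\alpha^2/y^2\big)\le y^{2q}(1-\alpha^{29/20}).$$
So the second term decreases in conditional mean. Otherwise its next value is at most $C\alpha^{q/20}$.

Thus $\mathbb E[W_{n+1}\mid\mathcal F_n]\le W_n+C\alpha_n^{q/20}$ whenever $W_n\le1$. Since $W_0=0$, optional stopping gives
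$$\mathbb P\big(\sup_nW_n>1\big)\le C\sum_n\alpha_n^{q/20}\le\tfrac12$$
for large $n_0$. On the complementary event, the iterates converge to the origin. Finally, $f(x,0)=-x^{10}$, so the origin is not a local minimizer. ∎

## 4 Conclusions

For tame objectives, SGD, SHB and SNAG do not need negative curvature to escape saddles. Any unbiased, locally bounded and exciting oracle gives an escape time polynomial in the inverse step size. Polynomial schedules with a small exponent therefore lead bounded iterates to local minimizers. The exponent must depend on the problem, and our proof does not estimate it. Finding effective bounds in terms of the degree, the dimension and the anisotropy of the noise remains open.

## References

- W. Azizian, F. Iutzeler, J. Malick, P. Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. *ICML*, 2024.
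- M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.
- M. Benaïm, J. Hofbauer, S. Sorin. Stochastic approximations and differential inclusions. *SIAM J. Control Optim.* 44, 2005.
- P. Bianchi, W. Hachem, S. Schechtman. Stochastic subgradient descent escapes active strict saddles on weakly convex functions. *Math. Oper. Res.* 49, 2024.
- G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. *COLT*, 2020.
- J. Bolte, A. Daniilidis, A. Lewis, M. Shiota. Clarke subgradients of stratifiable functions. *SIAM J. Optim.* 18, 2007.
- O. Brandière, M. Duflo. Les algorithmes stochastiques contournent-ils les pièges? *Ann. IHP Probab. Stat.* 32, 1996.
- E. Chzhen, S. Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060, 2026.
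- D. Davis, D. Drusvyatskiy, L. Jiang. Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization. 2026; arXiv:2108.11832.
- D. Davis, D. Drusvyatskiy, S. Kakade, J. Lee. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.* 20, 2020.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- C. Fefferman, P. Shvartsman. Sharp finiteness principles for Lipschitz selections. *Geom. Funct. Anal.* 28, 2018.
- S. Gelfand, S. Mitter. Recursive stochastic algorithms for global optimization in $\mathbb R^d$. *SIAM J. Control Optim.* 29, 1991.
- R. Goldblatt. *Lectures on the Hyperreals*. Springer, 1998.
- I. Halupczok, Y. Yin. Lipschitz stratifications in power-bounded o-minimal fields. *J. Eur. Math. Soc.* 20, 2018.
- K. Karatapanis. One-dimensional system arising in stochastic gradient descent. arXiv:1802.06760, 2018.
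- K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* 48, 1998.
- L. Lai, M. Song. On the diameter of subgradient sequences in o-minimal structures. Preprint, 2025.
- J. Li. Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions. arXiv:2610.11298, 2026.
- S. Li, J. Hu. Stochastic subgradient descent at sharply repulsive points: a bounded noise counterexample and Gaussian noise avoidance. arXiv:2610.07777, 2026.
- J.-M. Lion, J.-P. Rolin. Théorème de préparation pour les fonctions logarithmico-exponentielles. *Ann. Inst. Fourier* 47, 1997.
- J. Liu, Y. Yuan. Almost sure saddle avoidance of stochastic gradient methods without the bounded gradient assumption. arXiv preprint, 2023.
- P. Mertikopoulos, N. Hallak, A. Kavis, V. Cevher. On the almost sure convergence of stochastic gradient descent in non-convex problems. *NeurIPS*, 2020.
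- T. Mostowski. Lipschitz equisingularity. *Dissertationes Math.* 243, 1985.
- A.-A. Muşat, N. Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782, 2026.
- N. Nguyen, G. Valette. Lipschitz stratifications in o-minimal structures. *Ann. Sci. Éc. Norm. Supér.* 49, 2016.
- A. Parusiński. Lipschitz properties of semi-analytic sets. *Ann. Inst. Fourier* 38, 1988.
- A. Parusiński. Lipschitz stratification of subanalytic sets. *Ann. Sci. Éc. Norm. Supér.* 27, 1994.
- R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.* 18, 1990.
- R. Pemantle. When are touchpoints limits for generalized Pólya urns? *Proc. Amer. Math. Soc.* 113, 1991.
- J. Qiu, B. Ma, A. Milzarek, J. Zhang. Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov–Perron framework. arXiv:2608.03001, 2026.
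- A. Ramaswamy, P. Solanki. Polynomial-time handovers from strict and degenerate saddles to local Polyak–Łojasiewicz basins in deep learning. arXiv:2612.31290, 2026.
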